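\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\mE{\mathbb{E}}
\def\mR{\mathbb{R}}
\def\mT{\mathbb{T}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\fm{\mathfrak{m}}
\def\fn{\mathfrak{n}}
\def\fe{\mathfrak{e}}
\def\bw{\mathbf{w}}

\begin{document}

\title{\Large Wirelessly Powered Federated Edge Learning:\\ Exact Optimality of Hexagonal Power-Beacon Deployment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{wirelessly powered federated edge learning} (WP-FEEL), the accuracy of the trained model is limited by the energy that devices collect from power-beacons. The known tradeoff between convergence and power transfer takes the beacons to be Poisson distributed and replaces the harvested energy by its mean. We determine the best tradeoff over all stationary ergodic deployments of a given density. Let $\beta>2$ be the path-loss exponent and $G\ge1$ the ratio of main-lobe to side-lobe gain. Suppose that $G(\beta-2)$ exceeds an absolute constant and that the beacon spacing is at least four times the cutoff distance of the path-loss law. We prove that the hexagonal lattice then minimizes, simultaneously, the expectation of every cost that is decreasing and convex in the received power measured in decibels. The optimality is exact, all beacons contribute to the received power, and the lattice is the only periodic optimizer. The worst-case error floor of WP-FEEL, with uplink fading and an optimized split of energy between computation and communication, is shown to be governed by such a cost. The result covers directed transfer for every $\beta>2$ with a large array gain, and isotropic transfer for large $\beta$. The constant is not evaluated. For arbitrary parameters we bound explicitly the power that any other deployment can save at high transfer power. The bound is $0.18$ dB for $\beta=4$ and $G=64$.
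\end{abstract}

\section{Introduction}

\emph{Federated edge learning} (FEEL) trains a model on data that stay on edge devices, at a heavy cost to their batteries. Zeng, Du and Huang \cite{zeng} proposed to supply this energy by \emph{wireless power transfer} (WPT) from power-beacons, and asked how convergence depends on the provisioning of these sources. They showed that a device with computation energy $E$ can reduce the variance of its gradient to order $E^{-1/3}$. They then modelled the beacons as a dense \emph{Poisson point process} (PPP) and replaced the harvested energy by its mean. For isotropic beacons this mean is the same for all deployments of a given density, so the analysis cannot say where the beacons should stand. Unless beacons are very dense, the harvested energy varies greatly with location, and poorly powered devices contribute most of the gradient noise. Finding the optimal learning-WPT tradeoff therefore requires minimizing a functional such as
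\begin{equation}\label{eq:moment}
\mE\Big[\Big(\sum\nolimits_{s\in\Psi}|s|^{-\beta}\Big)^{-1/3}\Big]
\end{equation}
over all beacon processes $\Psi$.

Earlier work on placement falls into two lines. The wireless literature has analyzed given layouts, such as the PPP \cite{huanglau} and the triangular grid \cite{he}, and has developed algorithms for placing finitely many sources \cite{bi,rosabal}. The second line is geometric. If only the nearest beacon delivers power, the hexagonal (also called triangular) lattice is optimal by the moment theorem of L. Fejes T\'oth \cite{toth}. That theorem has stability versions \cite{gtoth} and extensions to optimal-transport energies \cite{bpt,bc}. For sums of pair interactions, crystallization was proved for a class of rapidly decaying potentials in \cite{theil}, and recent preprints treat completely monotone and Coulomb potentials \cite{openai,ms}. Closest to our setting is the polarization problem, which asks for the largest possible minimum of the received power. The hexagonal lattice was conjectured to solve it in \cite{bhrs} and was shown to do so among lattices in \cite{bfs}.

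None of these results applies to \eqref{eq:moment}. The functional is not a sum over cells or over pairs, and it depends on the whole distribution of the received power. Moreover, for practical exponents $2<\beta\le4$ the influence of a beacon decays too slowly for a direct truncation to neighbouring cells. The main contribution of this work is a comparison theorem that overcomes these difficulties. Its components are as follows.

\begin{enumerate}
\item {\bf Exact Error Floor}: We compute the worst-case error floor of WP-FEEL with unbiased aggregation, without averaging the harvested energy. After the energy split is optimized, the floor is determined by the expectation of a cost that is convex in the logarithm of the energy.

\item {\bf Optimal Deployment}: If $G(\beta-2)$ exceeds an absolute constant, the hexagonal lattice minimizes every such cost (Theorem \ref{thm:main}). We couple an arbitrary deployment to the lattice and measure its disorder by a number $\cD$. Disorder costs at least $c\cD$ through the nearest beacon. It gains at most $C\cD/(G(\beta-2))$ through all the other beacons, however they cluster.

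\item {\bf Optimal Learning-WPT Tradeoff}: Under the same condition, the lattice has the smallest error floor for every transfer power, number of devices and level of data heterogeneity (Theorem \ref{thm:learn}). Without the condition, we bound its suboptimality explicitly (Proposition \ref{prop:gap}).
\end{enumerate}

Several ingredients have precedents. Combining Euler's formula with convexity is the method of \cite{toth}. Charging errors to defects and strain follows the strategy of \cite{theil}. Test points that move with the geometry are used in \cite{bfs}, and correction terms that sum to zero are used in \cite{ms}. Our treatment of distant beacons is a form of Ewald splitting.

Section II introduces the models, and Section III relates convergence to the distribution of harvested energy. Section IV determines the optimal deployment. Section V treats arbitrary array gains, and Section VI concludes.

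\section{Mathematical Models}

\subsection{Beacon-WPT Model}
A \emph{deployment} is a simple, stationary and ergodic point process $\Psi$ on $\mR^2$ with density $\lambda$. Examples are the PPP and any periodic point set with a uniformly random shift. We write $\Lambda$ for the hexagonal lattice of density $\lambda$ and for the corresponding deployment. Its spacing is $a=(2/(\sqrt3\lambda))^{1/2}$.

We use the directed-WPT model of \cite{huanglau}. A device receives the main lobe of its nearest beacon and a side lobe of every other beacon. Let $\ell(r)=\max\{r,\nu\}^{-\beta}$ with $\beta>2$ and $\nu\ge0$, and let $\theta=1/G\in(0,1]$. The normalized power received at $x$ is
\begin{equation}\label{eq:I}
I_\Psi(x)=(1-\theta)\max_{s\in\Psi}\ell(|x-s|)+\theta\sum_{s\in\Psi}\ell(|x-s|).
\end{equation}
The case $G=1$ is the isotropic law used in \cite{zeng}. We write $I_\Psi=I_\Psi(0)$.

Devices are highly mobile. We model this by taking the harvested energies to be i.i.d. over devices and rounds, and independent of the uplinks. They are distributed as $E=\rho\bar PT I_\Psi$. Here $\bar P$ is the transfer power, $T$ is the duration of a round, and $\rho$ combines the conversion efficiency and the main-lobe gain.

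\subsection{Local-Computation and Transmission Models}
A device reserves energy $e=e(E)\in(0,E)$ for uploading and computes with the rest. The function $e(\cdot)$ is the \emph{energy policy}. With the optimal clock frequency of \cite{zeng}, the mini-batch size is $b=b_0(E-e)^{1/3}$, where $b_0$ is a hardware constant. As in \cite{zeng}, $b$ is treated as a real number.

An upload requires energy $E^{\rm cmm}=e_0r^\alpha/\|\mathbf h\|^2$ for constants $e_0,\alpha>0$. The distance $r$ has density $2r/R^2$ on $[0,R]$. The gain $\|\mathbf h\|^2$ at the $L$-antenna server is an independent Gamma$(L,1)$ variable. The upload succeeds with probability $p(e)=\Pr(E^{\rm cmm}\le e)$, independently over devices and rounds.

\subsection{Federated Learning Model}
There are $K\ge2$ devices with local losses $F_k$, and $F=\frac1K\sum_kF_k$.

\begin{assumption}\label{as:task}
(Learning Task). \emph{The loss $F$ is $\mu$-smooth and bounded below, and $\frac1K\sum_k\|\nabla F_k-\nabla F\|^2\le\varsigma^2$ everywhere. Given the model and the batch sizes, the local gradients $\mathbf g_k$ are independent and unbiased for $\nabla F_k$, with variances at most $\sigma^2/b_k$. Here $\sigma>0$.}
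\end{assumption}

Let $\mathcal M$ be the set of devices whose uploads succeed. With $0<\eta<2/\mu$, the server updates
\begin{equation}
\bw^{(i+1)}=\bw^{(i)}-\frac{\eta}{K}\sum_{k\in\mathcal M}\frac{\mathbf g_k}{p(e_k)}.
\end{equation}
This protocol differs from that of \cite{zeng} in two respects. The energy is split before the uplink state is known, and the aggregate is weighted to be unbiased.

\begin{definition}
(Error Floor). \emph{The floor of a policy is the supremum, over tasks satisfying Assumption \ref{as:task}, of $\limsup_{N}\frac1N\sum_{i<N}\mE\|\nabla F(\bw^{(i)})\|^2$. The floor $\cE(\Psi)$ of a deployment is the infimum of this quantity over energy policies.}
\end{definition}

\section{Convergence and the Distribution of Harvested Energy}

Put $H=K(2-\eta\mu)/(\eta\mu)$. For a policy, let $U=\mE[1/(bp(e))]$ and $V=\mE[1/p(e)]-1$. For a target error $\varepsilon>0$, define the cost
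\begin{equation}\label{eq:v}
v_\varepsilon(E)=\min_{0<e<E}\left\{\frac{\sigma^2}{b_0(E-e)^{1/3}p(e)}+(\varsigma^2+\varepsilon)\Big(\frac1{p(e)}-1\Big)\right\}.
\end{equation}

\begin{proposition}\label{prop:floor}
(Exact Error Floor). \emph{The floor of a policy equals $(\sigma^2U+\varsigma^2V)/(H-V)$ if $V<H$, and is infinite otherwise. Consequently, $\cE(\Psi)<\varepsilon$ if and only if $\mE[v_\varepsilon(E)]<\varepsilon H$.}
\end{proposition}

\begin{lemma}\label{lem:convex}
(Convexity in Decibels). \emph{The cost $v_\varepsilon(E)$ is a positive, strictly decreasing and convex function of $\ln E$.}
\end{lemma}

Both results are proved in Appendix \ref{app:floor}. It remains to find a deployment that minimizes all costs of this kind.

\section{Optimal Beacon Deployment}

We first treat periodic deployments. In Sections IV-A and IV-B and their proofs, lengths are scaled so that $a=2$, and we assume $\nu\le1/2$. The set $S$ is periodic with the same density as $\Lambda$, and has $M$ points on its period torus $\mT$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $S$, $\beta$, $G$ or $\nu$.

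\subsection{Disorder and Coupling}
By Euler's formula, the $M$ Voronoi cells have at most $6M$ sides in total. Each side spans a triangle with the beacon of its cell. If the perpendicular from the beacon meets the interior of the side, we cut the triangle along it into two \emph{right pieces}. Otherwise we keep the triangle as one \emph{skew piece} and add one \emph{empty piece}. Further empty pieces bring the total to $12M$. Sums over pieces always run over one period.

All pieces of $\Lambda$ are congruent to the reference triangle
\[
\Delta_0=\{x=\tau(1,u/\sqrt3):\ 0\le\tau,u\le1\},
\]
and we orient $\Lambda$ so that $\Delta_0$ is one of them. A piece $\Delta$ has a beacon $s_\Delta$, an angle $\omega_\Delta$ at that beacon, and a normalized area $A_\Delta=|\Delta|/|\Delta_0|$. Empty pieces have $A_\Delta=\omega_\Delta=0$. Put $\omega_0=\pi/6$ and $z_\Delta=(A_\Delta-1,\omega_\Delta-\omega_0)$. The total area and the total angle are fixed, so
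\begin{equation}\label{eq:null}
\sum\nolimits_\Delta z_\Delta=0.
\end{equation}

\begin{definition}
(Disorder). \emph{Let $D_\Delta=(\sqrt{A_\Delta}-1)^2+(\omega_\Delta-\omega_0)^2$ and $\cD=\sum_\Delta D_\Delta$. A piece is \emph{good} if it is a right piece with $D_\Delta\le10^{-4}$.}
\end{definition}

There are at most $\cD$ empty pieces, hence at most $\cD$ skew pieces, and at most $C\cD$ pieces that are not good. Since $A_\Delta\le2+2D_\Delta$, every family $\mathcal F$ of pieces satisfies
\begin{equation}\label{eq:family}
\sum\nolimits_{\Delta\in\mathcal F}(1+A_\Delta)\le3|\mathcal F|+2\cD.
\end{equation}
If $\cD=0$, all cells are equal regular hexagons, and $S$ is congruent to $\Lambda$.

Call a piece \emph{long} if it reaches farther than $R_*=20$ from its beacon. Good pieces stay within distance $2$. For $x\in\Delta_0\setminus\{0\}$ and a nonempty piece $\Delta$, define a possibly random point $y_\Delta=y_\Delta(x)\in\Delta$ as follows.
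\begin{itemize}
\item If $\Delta$ is long, $y_\Delta$ is uniform on $\Delta$, regardless of $x$.
\item If $\Delta$ is right and not long, $y_\Delta$ is the image of $x$ under the affine map $\Delta_0\to\Delta$ that matches the beacons and the right angles.
\item If $\Delta$ is skew and not long, let $\Delta'$ be the right triangle with the same wedge at $s_\Delta$ and the same area, whose base is perpendicular to the shorter side of $\Delta$ at $s_\Delta$. Take the affine image of $x$ in $\Delta'$. If it falls outside $\Delta$, replace it by a uniform point of $\Delta\setminus\Delta'$.
\end{itemize}
In each case, $y_\Delta$ is uniform on $\Delta$ when $x$ is uniform on $\Delta_0$.

Set $\hat r_\Delta=\min\{|y_\Delta-s_\Delta|,R_*\}$ if $|x|>\nu$, and $\hat r_\Delta=\nu$ if $|x|\le\nu$. Since $s_\Delta$ is a nearest beacon to $y_\Delta$,
\begin{equation}\label{eq:factor}
I_S(y_\Delta)\le\hat r_\Delta^{-\beta}(1+\theta\Sigma_\Delta),\qquad
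\Sigma_\Delta=\sum_{s\in S\setminus\{s_\Delta\}}\min\Big\{1,\frac{\hat r_\Delta}{|y_\Delta-s|}\Big\}^\beta.
\end{equation}
For $S=\Lambda$ this is an equality, and we write $\Sigma_0(x)$ for the value of $\Sigma_\Delta$.

\subsection{Main-Lobe Loss and Side-Lobe Gain}
The next two lemmas control the two factors in \eqref{eq:factor}. Expectations in them are over $y_\Delta$ for fixed $x$.

\begin{lemma}\label{lem:main}
(Main-Lobe Loss). \emph{There is a function $\cQ\in C^1[0,1]$ such that, for $x=\tau(1,u/\sqrt3)$ with $|x|>\nu$,
\[
2\sum\nolimits_\Delta A_\Delta\,\mE\ln(\hat r_\Delta/|x|)\ge\cQ(u).
\]
It satisfies $|\cQ|+|\cQ'|\le C\cD$ and $\cQ(1)\ge c\cD$. Moreover, $\int_0^1\cQ w\ge c\cD\int_0^1w$ for every nondecreasing $w:[0,1]\to[0,\infty)$.}
\end{lemma}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\begin{lemma}\label{lem:side}
(Side-Lobe Gain). \emph{For every $x\in\Delta_0\setminus\{0\}$,
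\[
\Sigma_0(x)\le\frac{C\beta}{\beta-2}\qquad\text{and}\qquad
\sum\nolimits_\Delta A_\Delta\big(\mE\Sigma_\Delta-\Sigma_0(x)\big)\le\frac{C\beta}{\beta-2}\,\cD.
\]}
\end{lemma}
\begin{proof}See Appendices \ref{app:aux} and \ref{app:side}.\end{proof}

For a small deformation of $\Lambda$, the disorder is quadratic in the strain. Lemma \ref{lem:side} thus says that first-order gains cancel at every range. This is why the optimality below is exact.

Let $X=-\beta^{-1}\ln I_S$, $\bar X=\min\{X,\ln R_*\}$ and $X_0=-\beta^{-1}\ln I_\Lambda$.

\begin{proposition}\label{prop:periodic}
(Periodic Comparison). \emph{There is an absolute constant $C_0$ such that, if $G(\beta-2)\ge C_0$, then at a uniformly random location and for every $t>0$,
\[
\mE(\bar X-\ln t)_+\ \ge\ \mE(X_0-\ln t)_++c\,\frac{\cD}{M}\Pr(X_0>\ln t).
\]}
\end{proposition}
\begin{proof}See Appendix \ref{app:periodic}.\end{proof}

\subsection{Optimal Learning-WPT Tradeoff}
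We now return to general densities and deployments.

\begin{theorem}\label{thm:main}
(Optimality of the Hexagonal Deployment). \emph{Suppose that $G(\beta-2)\ge C_0$ and $\nu\le a/4$. For every deployment $\Psi$ of density $\lambda$ and every nondecreasing convex $\varphi:\mR\to[0,\infty)$,
\begin{equation}\label{eq:order}
\mE\,\varphi(-\ln I_\Psi)\ \ge\ \mE\,\varphi(-\ln I_\Lambda).
\end{equation}
If $\varphi$ is strictly increasing and $\Psi$ is periodic, equality holds only when $\Psi$ is congruent to $\Lambda$.}
\end{theorem}
\begin{proof}See Appendix \ref{app:theorem}.\end{proof}

For example, $\Lambda$ minimizes $\mE[I_\Psi^{-\gamma}]$ for all $\gamma>0$ at once.

\begin{theorem}\label{thm:learn}
(Optimal Learning-WPT Tradeoff). \emph{Under the conditions of Theorem \ref{thm:main},
\begin{equation}
\min_{\Psi}\cE(\Psi)=\cE(\Lambda)=\inf\Big\{\varepsilon>0:\ \frac1{|\Delta_0|}\int_{\Delta_0}v_\varepsilon\big(\rho\bar PT\,I_\Lambda(ax/2)\big)\,dx<\varepsilon H\Big\},
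\end{equation}
where the minimum is over deployments of density $\lambda$. If this value is finite, $\Lambda$ is the only periodic minimizer up to congruence.}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:convex} and Theorem \ref{thm:main}, $\Lambda$ minimizes $\mE[v_\varepsilon(E)]$ for every $\varepsilon$. Proposition \ref{prop:floor} then gives the formula. Now let $S$ be periodic and not congruent to $\Lambda$, with finite floor $\varepsilon_0$, which is necessarily positive. Since $v_\varepsilon$ increases with $\varepsilon$, we have $\mE[v_{\varepsilon_0}(E)]\le\varepsilon_0H$ for $S$. For $\Lambda$ this inequality is strict, so $\cE(\Lambda)<\varepsilon_0$.
\end{proof}

\begin{corollary}\label{cor:scaling}
(Effect of WPT). \emph{Let $\nu=0$, and let $J$ be the value of $\mE[I_\Lambda^{-1/3}]$ at unit density. For any $\beta>2$ and $G\ge1$, as $\bar P\lambda^{\beta/2}\to\infty$,
\begin{equation}
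\cE(\Lambda)=(1+o(1))\,\frac{\sigma^2J}{b_0H}\big(\rho\bar PT\lambda^{\beta/2}\big)^{-1/3}.
\end{equation}}
\end{corollary}
\begin{proof}
For every deployment, Proposition \ref{prop:floor} gives
\begin{equation}\label{eq:floorlb}
\cE(\Psi)\ge\frac{\sigma^2}{b_0H}\,\mE[E^{-1/3}].
\end{equation}
For $\Lambda$, the energy $E$ tends to infinity uniformly. Since $1-p(e)=O(e^{-L})$, the policy $e=\sqrt E$ attains \eqref{eq:floorlb} asymptotically. The formula follows by scaling.
\end{proof}

Three features of the tradeoff deserve comment.
\begin{itemize}
\item (Independence of the task). The optimal layout does not depend on the data, the processors, the uplink or the learning rate. Beacons can be installed before any of these is known.
\item (Density versus power). The cube-root law of \cite{zeng} persists. When the cutoff distance is negligible, its argument is $\bar P\lambda^{\beta/2}$, whereas the dense approximation in \cite{zeng} gives $\bar P\lambda$. The former combination also governs power outage in \cite{huanglau}.
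\item (Weakest location). Hinge functions in \eqref{eq:order} give $\operatorname{ess\,inf}I_\Psi\le\min I_\Lambda$. For $G=1$ and $\nu=0$, this endpoint of \eqref{eq:order} is the polarization bound predicted in \cite{bhrs}, here for $\beta\ge C_0+2$.
\end{itemize}

\section{Extension to Arbitrary Array Gains}

We have not evaluated $C_0$, and our estimates would give a very large value. The following bound is approximate, but it is explicit and holds for all exponents and gains.

\begin{proposition}\label{prop:gap}
(Explicit Optimality Gap). \emph{Let $\nu=0$, $\beta>2$, $G\ge1$ and $\kappa=2\pi/\sqrt{27}$. Every deployment of density $\lambda$ satisfies
\[
\mE[I_\Psi^{-1/3}]\ge\mE[(\Gamma I_\Lambda)^{-1/3}],\qquad
\Gamma=1+\frac1G\Big(\frac{4\beta\,\kappa^{1+\beta/6}}{3(\beta-2)}-1\Big).
\]}
\end{proposition}
\begin{proof}See Appendix \ref{app:gap}.\end{proof}

By \eqref{eq:floorlb} and Corollary \ref{cor:scaling}, at high transfer power no deployment saves more than a factor $\Gamma$ in power over $\Lambda$. For $\beta=4$ we have $\Gamma\approx1+2.66/G$. This is $0.67$ dB for $G=16$ and $0.18$ dB for $G=64$.

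Two other hypotheses of Theorem \ref{thm:main} cannot simply be dropped.

\begin{remark}
(Role of Convexity). \emph{The moment theorem holds for all monotone costs, but \eqref{eq:order} does not, for any finite $G$. Let $\nu=0$, and for a lattice $S$ let $\zeta_S=\sum_{s\ne0}|s|^{-\beta}$. As $y\to\infty$,
\[
\Pr(I_S>y)=\pi\lambda\,(y-\theta\zeta_S+o(1))^{-2/\beta}.
\]
A sufficiently elongated lattice has $\zeta_S>\zeta_\Lambda$, and so beats $\Lambda$ for the cost $\mathbf 1\{I\le y\}$ with $y$ large.}
\end{remark}

\begin{remark}
(Role of the Spacing). \emph{Let $G=1$, $\nu=0.9a$ and $\beta\to\infty$. At a lattice point, $I_\Lambda=(1+o(1))\nu^{-\beta}$. Now place two adjacent beacons at each point of $\sqrt2\Lambda$, whose covering radius is $\sqrt{2/3}\,a<\nu$. This deployment has the same density and delivers at least $2\nu^{-\beta}$ everywhere.}
\end{remark}

\section{Concluding Remarks}

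We have determined the best tradeoff between convergence and power transfer over all beacon deployments when $G(\beta-2)$ is large. The optimum is the hexagonal lattice, for every cost that is convex in decibels. The main open question is whether the condition on $G(\beta-2)$ can be removed, in particular for isotropic beacons with $\beta=4$. Computer-assisted estimates such as those in \cite{ms} may help there. Beacons of unequal power and fading on the WPT links are also not covered.

\appendix

\subsection{Proofs of Proposition \ref{prop:floor} and Lemma \ref{lem:convex}}\label{app:floor}
The weighted contribution of device $k$ is unbiased for $\nabla F_k$, with variance at most $\sigma^2U+\|\nabla F_k\|^2V$. The aggregate therefore has variance at most $[\sigma^2U+(\|\nabla F\|^2+\varsigma^2)V]/K$. With $g_i=\mE\|\nabla F(\bw^{(i)})\|^2$, smoothness gives
\[
\mE F(\bw^{(i+1)})\le\mE F(\bw^{(i)})-\frac{\mu\eta^2}{2K}\big[(H-V)g_i-\sigma^2U-\varsigma^2V\big].
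\]
Summing over $i$ proves the upper bound on the floor.

For the lower bound, take $F_k=\frac\mu2\|\bw\|^2+\langle\mathbf c_k,\bw\rangle$ with $\sum_k\mathbf c_k=0$ and $\frac1K\sum_k\|\mathbf c_k\|^2=\varsigma^2$. Let the gradient noise have variance exactly $\sigma^2/b$. Then
\[
g_{i+1}=\big[(1-\eta\mu)^2+\eta^2\mu^2V/K\big]g_i+\eta^2\mu^2(\sigma^2U+\varsigma^2V)/K.
\]
This converges to the stated value if $V<H$, and diverges otherwise. Hence the floor is below $\varepsilon$ exactly when $\sigma^2U+(\varsigma^2+\varepsilon)V<\varepsilon H$. Minimizing separately for each $E$ proves the proposition.

For the lemma, note that $\ln r$ and $\ln\|\mathbf h\|^2$ have log-concave densities. Log-concavity is preserved by convolution and by passing to the distribution function \cite{prekopa}. So $-\ln p(e)$ is convex in $\ln e$. Also, $-\ln(E-e)=-\ln E-\ln(1-e/E)$ is convex in $(\ln E,\ln e)$. The objective in \eqref{eq:v} is thus jointly convex in these variables, and its minimum over $e$ is convex in $\ln E$. The objective diverges at both ends of $(0,E)$, so the minimum is attained. It is positive and strictly decreasing in $E$ for fixed $e$, which completes the proof.

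\subsection{Proof of Lemma \ref{lem:main}}\label{app:main}
Put
\[
q=\frac{u^2}{3+u^2},\qquad f_u(\omega)=\frac{\tan\omega}{1+u^2\tan^2\omega},\qquad
\gamma(u)=(\ln f_u)'(\omega_0)=\frac4{\sqrt3}(1-2q)>0.
\]
Consider a right triangle with parameters $(A,\omega)$. Write its legs as $d$ (at the beacon) and $l/\sqrt3$, so that $A=dl$. The affine image of $x$ lies at a distance $r$ from the beacon with
\begin{equation}\label{eq:ratio}
r^2/|x|^2=(1-q)d^2+ql^2=A\,f_u(\omega_0)/f_u(\omega).
\end{equation}
For a nonempty piece that is not long, let $\Xi_\Delta$ be the logarithm of \eqref{eq:ratio} at $(A_\Delta,\omega_\Delta)$. Let $\Xi_\Delta=2$ for long pieces and $\Xi_\Delta=0$ for empty ones. Define
\[
Q_\Delta(u)=A_\Delta\Xi_\Delta-(A_\Delta-1)+\gamma(u)(\omega_\Delta-\omega_0),\qquad \cQ=\sum\nolimits_\Delta Q_\Delta.
\]
By \eqref{eq:null}, $\cQ=\sum_\Delta A_\Delta\Xi_\Delta$.

\emph{1) Comparison with $\cQ$.} We show that $2\mE\ln(\hat r_\Delta/|x|)\ge\Xi_\Delta$, with $s_\Delta$ at the origin. For a right piece that is not long, this is \eqref{eq:ratio}.

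For a skew piece that is not long, put its shorter side on the first axis and the piece in the first quadrant. Unless $\Delta=\Delta'$, the two bases cross at a point $Z$. Both coordinates are nondecreasing along each base. So points of $\Delta'\setminus\Delta$ have coordinates at most those of $Z$, and points of $\Delta\setminus\Delta'$ have coordinates at least those of $Z$. The replacement step therefore only increases the distance. This also shows that $\Delta'$ lies within distance $R_*$.

A long piece has vertices $0,P,P'$ with $|P'|>R_*$ and an acute angle at $0$. Its uniform point is $\tau'((1-u')P+u'P')$, where $u'$ is uniform on $[0,1]$ and $\tau'$ has density $2\tau'$. Hence $\hat r_\Delta\ge\tau'u'R_*$, and
\[
\mE\ln(\hat r_\Delta/|x|)\ge\ln20-\tfrac32-\ln(2/\sqrt3)>1.
\]

\emph{2) Upper bounds.} Near $(d,l)=(1,1)$, $Q_\Delta$ is smooth in $(u,d,l)$. For every $u$, it vanishes at $(1,1)$ together with its gradient in $(d,l)$. So $|Q_\Delta|+|Q_\Delta'|\le CD_\Delta$ for good pieces.

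For any other nonempty piece that is not long, $d,l\le C$ and \eqref{eq:ratio} is at least $3d^2/4$. Thus $A\Xi$ is bounded. So is
\[
\partial_u(A\Xi)=dl\Big(\frac{2ul^2}{3d^2+u^2l^2}-\frac{2u}{3+u^2}\Big).
\]
Hence $|Q_\Delta|+|Q'_\Delta|\le C(1+A_\Delta)$ for all pieces, including long and empty ones. Now \eqref{eq:family} gives $|\cQ|+|\cQ'|\le C\cD$.

\emph{3) Two extreme weights.} Let $\pi_*$ be either the unit mass at $u=1$ or the uniform law on $[0,1]$. Let $f(\omega)=\exp\int\ln(f_u(\omega)/f_u(\omega_0))\,d\pi_*$. In the first case, $f$ is proportional to $\sin2\omega$. In the second, it is proportional to $\sin(2\omega)\,e^{-2\omega\cot\omega}$, and differentiation gives
\[
\frac{f''}{f}=\frac{4(\omega-\tan\omega)(\omega-\sin\omega\cos\omega)}{\sin^4\omega}<0\qquad\text{on }(0,\pi/2).
\]
In both cases $f$ is smooth and strictly concave on $[0,\pi/2]$, with $f(0)=0$, $f(\omega_0)=1$ and $f''(\omega_0)<0$.

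For a piece that is not long, \eqref{eq:ratio} yields
\[
\int Q_\Delta\,d\pi_*=\Big[A\ln\frac{A}{f(\omega)}-A+f(\omega)\Big]+\Big[1+f'(\omega_0)(\omega-\omega_0)-f(\omega)\Big].
\]
For an empty piece, the first bracket is read as zero. The first bracket is at least $(\sqrt A-\sqrt{f(\omega)})^2$, and the second is at least $c(\omega-\omega_0)^2$. Since $|\sqrt{f(\omega)}-1|\le C|\omega-\omega_0|$, we obtain $\int Q_\Delta\,d\pi_*\ge cD_\Delta$.

For a long piece, $Q_\Delta$ exceeds the function of an empty piece by $A_\Delta+\gamma(u)\omega_\Delta\ge A_\Delta$. As $D_\Delta\le A_\Delta+3$, the same bound holds.

\emph{4) Monotone weights.} Fix a constant $c$ that is valid throughout step 3. The function $Q_\Delta-cD_\Delta$ is concave in $q$, which increases with $u$. It is nonnegative at $u=1$. So there is $u_*$ such that it is nonpositive on $[0,u_*)$ and nonnegative on $[u_*,1]$. For nondecreasing $w\ge0$,
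\[
\int_0^1(Q_\Delta-cD_\Delta)w\ \ge\ w(u_*)\int_0^1(Q_\Delta-cD_\Delta)\ \ge\ 0.
\]
Summing over the pieces completes the proof.

\subsection{Two Cancellation Lemmas}\label{app:aux}
Let $B(n)$ be the disc of radius $n$ about the origin. The \emph{frame} of a right piece is the orthonormal coordinate system in which its beacon is the origin, its leg at the beacon lies on the first axis, and the piece lies in the first quadrant. Fix an absolute $\delta\le0.01$ so small that moving the points of $\Lambda$ by at most $\delta$ preserves the combinatorics of the Voronoi cells and keeps all pieces good.

\begin{lemma}\label{lem:chart}
(Finite Range). \emph{For each $n\ge100$ there is a family $\cR_n$ of good pieces, omitting at most $Cn^7\cD$ pieces, with the following properties.
\begin{enumerate}
\item In the frame of each $\Delta\in\cR_n$, there are beacons $v+\xi_{\Delta,v}$ for $v\in\Lambda\cap B(2n)$, with $|\xi_{\Delta,v}|\le\delta$. They include every beacon in $B(2n-2)$.
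\item Let $\Phi$ be a function of $\xi=(\xi_v)$. If $\Phi$ and its partial derivatives of orders one and two are bounded by $B_\Phi$ on $\{\max_v|\xi_v|\le\delta\}$, then
\[
\Big|\sum\nolimits_{\Delta\in\cR_n}\Phi(\xi_\Delta)-12M\Phi(0)\Big|\le CB_\Phi n^C\cD.
\]
\end{enumerate}}
\end{lemma}

\begin{proof}
Define three moves on right pieces, by crossing each of the three sides into the adjacent piece. Across the leg at the beacon lies the other half of the same triangle. Across the other leg lies the mirror image in the neighbouring cell. Across the hypotenuse lies a piece of the same cell. If that piece is skew, we call the original piece \emph{blocked} and let the move fix it. Each move is an involution that commutes with the periods. Every sequence of moves therefore permutes the right pieces of one period.

Call a right piece \emph{defective} if it is blocked or has $D_\Delta>\delta_1^2n^{-4}$, where $\delta_1$ is a small absolute constant. There are at most $Cn^4\cD$ such pieces. For each $v\in\Lambda\cap B(2n)$, fix a sequence of at most $Cn$ moves that leads in $\Lambda$ from $\Delta_0$ to a piece with beacon $v$, and ends with twelve moves going once around $v$. Let $\cR_n$ consist of the right pieces from which none of these sequences visits a defective piece, the start included. The sequences have $O(n^3)$ prefixes, and each prefix is a permutation. So at most $Cn^7\cD$ pieces are omitted.

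Let $\Delta\in\cR_n$, and let $\Delta^1=\Delta,\Delta^2,\dots$ be the pieces visited by the sequence for $v$. Consecutive frames differ by an isometry with bounded translation part, which depends smoothly on the parameters $z$ of the two pieces. In the frame of $\Delta$, the position $v+\xi_{\Delta,v}$ of the last beacon is thus a fixed smooth function of $(z_{\Delta^j})_j$. This function equals $v$ at zero, and its first and second partial derivatives are $O(n)$. Hence $|\xi_{\Delta,v}|\le C\delta_1\le\delta$, and
\begin{equation}\label{eq:taylor}
\xi_{\Delta,v}=\sum\nolimits_jL_{v,j}\,z_{\Delta^j}+O\Big(n^2\sum\nolimits_jD_{\Delta^j}\Big).
\end{equation}
The matrices $L_{v,j}$ have norm $O(n)$ and do not depend on $\Delta$.

The last thirteen pieces turn through more than $2\pi$, so they exhaust the cell of the last beacon. That cell contains a disc of radius $0.9$ about the beacon, and no other beacon is closer than $1.8$. Every point of $B(2n-2)$ is within $2/\sqrt3+\delta<1.8$ of some $v+\xi_{\Delta,v}$. This proves the first property.

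For fixed $v$ and $j$, the map $\Delta\mapsto\Delta^j$ is injective on $\cR_n$, so its image omits at most $Cn^7\cD$ pieces. By \eqref{eq:null} and \eqref{eq:family},
\[
\Big|\sum\nolimits_{\Delta\in\cR_n}z_{\Delta^j}\Big|\le Cn^7\cD,\qquad \sum\nolimits_{\Delta\in\cR_n}D_{\Delta^j}\le\cD.
\]
With \eqref{eq:taylor}, this gives $|\sum_\Delta\xi_{\Delta,v}|+\sum_\Delta|\xi_{\Delta,v}|^2\le Cn^C\cD$ for each $v$. Taylor's formula for $\Phi$ at zero proves the second property.
\end{proof}

Call a nonnegative periodic measure $\fm=\sum_\Delta\fm_\Delta$ \emph{local} if it satisfies two conditions.
\begin{itemize}
\item Each $\fm_\Delta$ is carried by the closed piece $\Delta$ and has mass at most $CA_\Delta$. Every unit disc has $\fm$-mass at most $C$.
\item On good pieces, $\fm_\Delta$ is one atom at the affine image of a fixed point of $\Delta_0$. Its mass is a fixed function of $z_\Delta$ with $C^2$ norm at most $C$.
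\end{itemize}
The second rule also defines a measure for $\Lambda$, whose mean density we denote by $\bar\fm$. Expanding the masses at $z=0$ and using \eqref{eq:null} and \eqref{eq:family} gives
\begin{equation}\label{eq:mass}
\big|\fm(\mT)-\bar\fm|\mT|\big|\le C\cD.
\end{equation}
Write $[\fm,k,\fn]=\int_\mT(k*\fn)\,d\fm$. Let $[\fm,k,\fn]_0$ be $M$ times the corresponding integral over one period of $\Lambda$.

\begin{lemma}\label{lem:long}
(Long Range). \emph{Let $\fm$ and $\fn$ be local. Let $k$ be smooth, radial and integrable, with $|\nabla^jk(x)|\le C_j(1+|x|)^{-j}$ for all $j\ge0$ and absolute constants $C_j$. Then
\[
\big|[\fm,k,\fn]-[\fm,k,\fn]_0\big|\le C(1+\|k\|_1)\,\cD.
\]}
\end{lemma}

\begin{proof}
Suppose first that $k$ is supported in $B(n)$. For $\Delta\in\cR_n$, the term $\int(k*\fn)\,d\fm_\Delta$ is a fixed function $\Phi(\xi_\Delta)$ with $B_\Phi\le Cn^2\|k\|_{C^2}$. By the symmetry of $\Lambda$, $12M\Phi(0)=[\fm,k,\fn]_0$. For any other piece, the term is at most $CA_\Delta n^2\|k\|_\infty$ in absolute value. By Lemma \ref{lem:chart} and \eqref{eq:family}, the difference to be bounded is at most $Cn^C\|k\|_{C^2}\cD$.

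Call a radial kernel \emph{rapid} if it and its first two derivatives decay faster than every power, with absolute constants. A radial dyadic partition of unity shows that the difference is at most $C\cD$ for rapid kernels.

Now fix a real radial Schwartz function $\chi$ whose Fourier transform equals one near the origin and vanishes at all nonzero points of the dual lattice of $\Lambda$. Then $\chi*\chi$ has integral one, and all its higher moments vanish. The kernel $k-k*\chi*\chi$ is rapid. To see this, expand $\nabla^ik(x-y)$ in $y$ to any order on $|y|\le|x|/2$, and use the decay of $\chi*\chi$ elsewhere. It remains to treat $k*\chi*\chi$.

By Poisson summation, convolving a $\Lambda$-periodic measure with $\chi$ gives a constant. Therefore
\[
[\fm,\chi*\chi,\fm]_0=\bar\fm^2|\mT|,\qquad [\fm,k*\chi*\chi,\fn]_0=\bar\fm\bar\fn|\mT|\textstyle\int k.
\]
Put $g=\chi*\fm-\bar\fm$ and $h=\chi*\fn-\bar\fn$. By \eqref{eq:mass}, $\int_\mT g$ and $\int_\mT h$ are $O(\cD)$. Since $\chi*\chi$ is rapid,
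\[
\int_\mT g^2=[\fm,\chi*\chi,\fm]-2\bar\fm\,\fm(\mT)+\bar\fm^2|\mT|\le C\cD,
\]
and likewise for $h$. Finally,
\[
[\fm,k*\chi*\chi,\fn]-[\fm,k*\chi*\chi,\fn]_0=\Big(\bar\fn\int_\mT g+\bar\fm\int_\mT h\Big)\int k+\int_\mT g\,(k*h).
\]
By Young's inequality, this is at most $C\|k\|_1\cD$ in absolute value.
\end{proof}

\subsection{Proof of Lemma \ref{lem:side}}\label{app:side}
The bound on $\Sigma_0$ follows by comparing the lattice sum with an integral. For the second bound, fix $x$.

The measure $\mathfrak p=\sum_\Delta A_\Delta\,\mathrm{Law}(y_\Delta)$, extended periodically, gives mass at most $C$ to every unit disc. Indeed, long pieces contribute at most a constant multiple of area, and the other pieces have bounded diameter and disjoint interiors.

Let $\fn$ put mass $1/12$ at the beacon of each good piece. This is a local measure. A beacon has at most twelve good pieces, since $13(\omega_0-0.01)>2\pi$. So the counting measure of $S$ equals $\fn+\fe$, with $\fe\ge0$ and $\fe(\mT)\le C\cD$.

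Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,2R_*]$ and zero beyond $3R_*$. Split each term of $\Sigma_\Delta$ with the weights $\psi(|y_\Delta-s|)$ and $1-\psi(|y_\Delta-s|)$.

\emph{1) Far part.} Let $k(y)=(1-\psi(|y|))(R_*/|y|)^\beta$ and
\[
\fm=\sum\nolimits_\Delta A_\Delta\,\mE\big[(\hat r_\Delta/R_*)^\beta\,\delta_{y_\Delta}\big]\le\mathfrak p.
\]
The quantities $\beta^j2^{-\beta}$ are bounded in $\beta$. Hence $k$ satisfies the hypothesis of Lemma \ref{lem:long} uniformly in $\beta$, and $\|k\|_1\le C/(\beta-2)$. For the same reason $\fm$ is local, because $\hat r_\Delta\le2$ on good pieces. The far part of $\sum_\Delta A_\Delta\mE\Sigma_\Delta$ is at most
\[
[\fm,k,\fn]+\fe(\mT)\|k*\fm\|_\infty\le[\fm,k,\fn]_0+\frac{C\beta}{\beta-2}\cD.
\]
The term $[\fm,k,\fn]_0$ is exactly the far part of $12M\Sigma_0(x)$.

\emph{2) Near part.} The near part of $\Sigma_\Delta$ is at most the number of beacons within $3R_*$ of $y_\Delta$. Pieces outside $\cR_{100}$ therefore contribute at most
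\[
C\sum\nolimits_{\Delta\notin\cR_{100}}A_\Delta+C\fe(\mT)\le C\cD.
\]
The first term uses the unit-disc bound for $\fn$, and the second uses that for $\mathfrak p$.

A piece in $\cR_{100}$ contributes a fixed function $\Phi(\xi_\Delta)$, and $\Phi(0)$ is the near part of $\Sigma_0(x)$. By Lemma \ref{lem:chart}, it suffices to show that $B_\Phi\le C$ uniformly in $x$ and $\beta$. Write $s_v=v+\xi_v$. The point $y=y_\Delta$ is a convex combination, with weights fixed by $x$, of three corners. These are $s_0$, the midpoint of $s_0$ and $s_{v_1}$, and the circumcenter of $s_0,s_{v_1},s_{v_2}$, where $v_1=(2,0)$ and $v_2=(1,\sqrt3)$. The factors $A_\Delta$ and $\psi$ have bounded derivatives, and boundedly many $v\neq0$ occur. It remains to consider $(\hat r_\Delta/|y-s_v|)^\beta$.

If $|x|\le\nu$, then $\hat r_\Delta=\nu\le1/2$ and $|y-s_v|\ge1$. The first two derivatives are $O(\beta^22^{-\beta})$.

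If $|x|>\nu$, the term equals $(1+Z)^{-\beta/2}$, where
\[
Z=\frac{|y-s_v|^2-|y-s_0|^2}{|y-s_0|^2}.
\]
The numerator is affine in $y$, so it is the same convex combination of its values at the three corners. As a function of $\xi$, each corner value is either identically zero, or bounded below by $c$ with bounded derivatives. The denominator is $\tau^2$ times a function of the latter kind. So either $Z\equiv0$, or $\ln Z$ has bounded first and second derivatives in $\xi$.

Finally, let $\phi(t)=\frac\beta2\ln(1+e^t)$. Then $0\le\phi''\le\phi'\le\phi$, so the first two derivatives of $e^{-\phi}$ are at most $(\phi+\phi^2)e^{-\phi}\le C$ in absolute value. Since the term equals $e^{-\phi(\ln Z)}$, we get $B_\Phi\le C$. Adding the two parts and using $\sum_\Delta A_\Delta=12M$ completes the proof.

\subsection{Proof of Proposition \ref{prop:periodic}}\label{app:periodic}
Put $\epsilon=\theta/(\beta-2)\le1/C_0$. By \eqref{eq:factor},
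\[
\bar X(y_\Delta)\ge\ln\hat r_\Delta-\beta^{-1}\ln(1+\theta\Sigma_\Delta),
\]
with equality for $\Lambda$. Bound the last logarithm by its tangent at $\Sigma_0(x)$. Lemmas \ref{lem:main} and \ref{lem:side} then give
\begin{equation}\label{eq:point}
\sum\nolimits_\Delta A_\Delta\big(\mE\bar X(y_\Delta)-X_0(x)\big)\ge\tfrac12\cQ(u)\mathbf 1\{|x|>\nu\}-C\epsilon\cD.
\end{equation}
Lemma \ref{lem:side} also gives
\begin{equation}\label{eq:sandwich}
0\le\ln\max\{|x|,\nu\}-X_0(x)\le C\epsilon.
\end{equation}

Let $\Omega=\{x\in\Delta_0:X_0(x)>\ln t\}$. Since the coupling preserves uniform laws,
\[
\int_\mT(\bar X-\ln t)_+\ge\int_\Omega\sum\nolimits_\Delta A_\Delta\big(\mE\bar X(y_\Delta)-\ln t\big)\,dx
\ge12M\int_{\Delta_0}(X_0-\ln t)_++Y,
\]
where $Y$ is the integral over $\Omega$ of the right side of \eqref{eq:point}. As $|\mT|=12M|\Delta_0|$, it suffices to show that $Y\ge c\cD|\Omega|$.

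We have $|x|^2\le1+u^2/3$, $\cQ(1)\ge c\cD$ and $|\cQ'|\le C\cD$. So there is an absolute $t_1\in(1,2/\sqrt3)$ such that $\cQ(u)\ge c\cD$ whenever $|x|>t_1$. If $t\ge t_1$, then $\Omega\subset\{|x|>t_1\}$ by \eqref{eq:sandwich}, and the claim follows for small $\epsilon$.

If $t<t_1$, let $t'=\max\{t,\nu\}$ and $\Omega'=\{x\in\Delta_0:|x|>t'\}$. Then $|\Omega'|\ge c$. The marginal density of $u$ on $\Omega'$ is proportional to $(1-t'^2/(1+u^2/3))_+$, which is nondecreasing. Lemma \ref{lem:main} therefore gives $\int_{\Omega'}\cQ\ge c\cD$. By \eqref{eq:sandwich}, the sets $\Omega\cap\{|x|>\nu\}$ and $\Omega'$ differ only within $\{t'<|x|\le t'e^{C\epsilon}\}$, which has area at most $C\epsilon$. Since $|\cQ|\le C\cD$, we get $Y\ge(c-C\epsilon)\cD$. Taking $C_0$ large completes the proof.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:theorem}
Rescaling lengths adds a constant to $\ln I$, so we may take $a=2$. Fix $t>0$ and let
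\[
h(I)=\big(\min\{-\beta^{-1}\ln I,\ \ln R_*\}-\ln t\big)_+.
\]
This function is bounded, Lipschitz and nonincreasing.

Let $W_n=[0,n)^2$ and $M_n=\max\{|\Psi\cap W_n|,\lceil\lambda n^2\rceil\}$. Define $n'\ge n$ by $\lambda n'^2=M_n$. The mean ergodic theorem gives $n'^2/n^2\to1$ in $L^1$. Add points of $W_n$ to $\Psi\cap W_n$ until there are $M_n$, and repeat the pattern with period $n'$ in both directions. The resulting set $S_n$ has density $\lambda$. Proposition \ref{prop:periodic} gives
\[
\int_{W_n}h(I_{S_n})\ge n'^2\,\mE h(I_\Lambda)-\|h\|_\infty(n'^2-n^2).
\]
By \eqref{eq:I}, $I_\Psi(x)\le I_{S_n}(x)+\sum_{s\in\Psi\setminus W_n}\ell(|x-s|)$. If $x\in W_n$ is at distance at least $\sqrt n$ from the boundary, the last sum has mean $O(n^{1-\beta/2})$ by Campbell's formula. The remaining points form a vanishing fraction of $W_n$. By stationarity,
\[
\mE h(I_\Psi)=n^{-2}\,\mE\int_{W_n}h(I_\Psi(x))\,dx\ge\mE h(I_\Lambda)-o(1).
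\]
The truncation at $\ln R_*$ is inactive for $\Lambda$, and it only lowers the left side. So \eqref{eq:order} holds for every hinge function $(\cdot-s)_+$.

Every admissible $\varphi$ has the form $\varphi(-\infty)+\int(\cdot-s)_+\,\varphi''(ds)$, which proves \eqref{eq:order}. For a periodic deployment, integrating Proposition \ref{prop:periodic} against $\varphi''$ shows that the two sides of \eqref{eq:order} differ by at least $c\beta(\cD/M)\,\mE\varphi'_-(-\ln I_\Lambda)$, where $\varphi'_-$ is the left derivative. If $\varphi$ is strictly increasing, this is positive unless $\cD=0$.

\subsection{Proof of Proposition \ref{prop:gap}}\label{app:gap}
The moment theorem \cite{toth} states the following. For a square $W$, any $M$ points in the plane and any nondecreasing $f$, the integral over $W$ of $f$ of the distance to the nearest point is at least $M\int_{\mathcal H}f(|x|)\,dx$. Here $\mathcal H$ is the centred regular hexagon of area $|W|/M$.

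Let $R_0=a/\sqrt3$, so that $\pi\lambda R_0^2=\kappa$. Put $\gamma=\beta/3$ and $\hat r=\min\{R_0,\min_{s\in\Psi}|s|\}$. Let $m=\mE\hat r^\gamma$, and let $m_0$ be its value for $\Lambda$. Apply the moment theorem to a large square and the beacons within $R_0$ of it. By ergodicity, $m\ge m_0$. Comparing the hexagon with the disc of equal area gives $m_0\ge\frac2{\gamma+2}R_0^\gamma\kappa^{-\gamma/2}$. Also, $m_0\ge\mE[I_\Lambda^{-1/3}]$.

With $Y=\sum_{s\in\Psi}\min\{1,R_0/|s|\}^\beta$, we have $I_\Psi\le\hat r^{-\beta}(1-\theta+\theta Y)$. Since $\hat r\le\min\{R_0,|s|\}$ for each $s$, Campbell's formula gives
\[
\mE[\hat r^\gamma Y]\le\kappa R_0^\gamma\Big(\frac2{\gamma+2}+\frac2{\beta-2}\Big)\le m\,\frac{4\beta\,\kappa^{1+\beta/6}}{3(\beta-2)}.
\]
Jensen's inequality under the weight $\hat r^\gamma/m$ now yields $\mE[I_\Psi^{-1/3}]\ge m\Gamma^{-1/3}\ge\mE[(\Gamma I_\Lambda)^{-1/3}]$.

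\end{document}
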